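# Sharp convergence rates of descent conjugate gradient methods based on secant conditions at nonisolated minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Narushima and Yabe (2012) merged the Dai–Liao and Hager–Zhang formulas into a family of conjugate gradient methods with sufficient descent. Without uniform convexity, their theorems give only $\liminf\|g_k\|=0$. We ask how much more is true for smooth functions that satisfy the Polyak–Łojasiewicz inequality on a bounded level set, when the Dai–Liao parameter is positive and Wolfe steps are used.

For the method whose secant condition is shifted by $\zeta\|g\|^q$, we prove that linear convergence is guaranteed if and only if $q\le 1/2$, and convergence of the iterates if and only if $q<1$. For $q\ge1$, the exact worst-case order of $f(x_k)-\min f$ is $k^{-2}$ with nonnegative truncation. Without truncation it is $k^{-2/q}$, if the Armijo constant is below $1/2$. For $1/2<q<1$ it is $k^{-2/(2q-1)}$, provided that each step stays in the current level set. We also give a quartic polynomial in two variables on which all five methods tested by Narushima and Yabe circle an ellipse of minimizers forever. This happens on an open set of initial points, whenever each step multiplies the directional derivative by a factor between the two Wolfe constants. The Hager–Zhang method with strong Wolfe steps converges R-linearly on the same problems.

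**Keywords:** Unconstrained optimization, conjugate gradient method, secant condition, Polyak–Łojasiewicz inequality, rate of convergence, lower bound.

**Mathematics Subject Classification:** 90C30, 90C06

## 1 Introduction

This paper concerns the speed at which conjugate gradient methods solve the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is a smooth function with gradient $g$. These methods compute

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and we use the Euclidean norm. For fixed $0<\sigma_1<\sigma_2<1$, the step size $\alpha_k>0$ is required to satisfy the Wolfe conditions

$$f_{k+1}\le f_k+\sigma_1g_k^Ts_k, \tag{1.3}$$

$$\rho_k\le\sigma_2,\qquad\text{where}\quad \rho_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}. \tag{1.4}$$

The strong Wolfe conditions require $|\rho_k|\le\sigma_2$ in place of (1.4).

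Two influential choices of the parameter are those of Dai and Liao [5] and of Hager and Zhang [11, 12]:

$$\beta^{DL}_{k+1}=\frac{g_{k+1}^T(y_k-ts_k)}{d_k^Ty_k},\qquad 
\beta^{HZ}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\lambda\frac{\|y_k\|^2g_{k+1}^Td_k}{(d_k^Ty_k)^2}, \tag{1.5}$$

where $t\ge0$ and $\lambda>1/4$. The first comes from the secant condition. The second ensures the sufficient descent condition

$$g_k^Td_k\le-\bar c\,\|g_k\|^2\quad\text{for all }k, \tag{1.6}$$

with $\bar c=1-1/(4\lambda)$.

Narushima and Yabe [15] merged the two formulas and applied the result to several secant conditions. Their method DSDL uses the ordinary secant condition. Their method DSZZ follows Li and Fukushima [13] and Zhou and Zhang [20] in adding $\zeta\|g_{k+1}\|^qs_k$ to $y_k$. A suffix "+" means that $\beta_{k+1}$ is truncated to its positive part. For uniformly convex functions, they proved that DSDL and three related methods converge to the minimizer. For general functions, they proved $\liminf\|g_k\|=0$ for DSZZ and DSDL+, and for three other truncated methods under further conditions.

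A natural class between these two cases is defined by the Polyak–Łojasiewicz (PL) inequality $\|g(x)\|^2\ge2\mu(f(x)-f^*)$, where $f^*=\min f$. It allows nonisolated minimizers, such as those of underdetermined least squares problems. The gradient method converges linearly on this class [16]. Fast local convergence is also known for regularized Newton methods [18] and for Nesterov's method [8]. For analytic functions, Absil, Mahony and Andrews [1] proved that bounded iterates of a line search method converge under the Wolfe conditions and a uniform angle condition. Rates for conjugate gradient methods can be obtained by enforcing bounds on the direction through restarts [3].

The methods of [15] have no such safeguard. For DSZZ, the estimates in [15] combined with the PL inequality give $f_k-f^*=O(k^{-1/(2q)})$. We know of no better published bound and of no lower bound.

Table 1 summarizes our results for $t>0$ and for smooth functions that satisfy the PL inequality on a bounded level set. Each power of $k$ in the first four rows is an upper bound for every run, with a constant depending on the run, and is attained on a polynomial in two variables.

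Table 1: Worst-case behavior under the PL inequality

| Method | Order of $f_k-f^*$ | Must $\{x_k\}$ converge? |
|---|---|---|
| DSZZ and DSZZ+ with $0<q\le1/2$ | linear convergence | yes |
| DSZZ and DSZZ+ with $1/2<q<1$ | $k^{-2/(2q-1)}$ | yes |
| DSZZ+ with $q\ge1$, and DSDL+ | $k^{-2}$ | no |
| DSZZ with $q\ge1$ | $k^{-2/q}$ | no |
| DSDL | no negative power of $k$ is guaranteed | no |

There are two restrictions. The lower bounds for DSZZ with $q>1$ and for DSDL assume $\sigma_1<1/2$. The upper bound in the second row assumes that

$$f(x_k+\alpha d_k)\le f_k\qquad\text{for } 0\le\alpha\le\alpha_k. \tag{1.7}$$

Condition (1.7) holds whenever $f$ is convex along the step, and in particular in all our lower bounds. Neither restriction affects the thresholds $q=1/2$ and $q=1$ or the last column.

Our main example is a small multiple of $(v^2+49w^2-1600)^2$. It covers all five methods tested in [15], with the parameter values used there. On this function the Hager–Zhang method with strong Wolfe steps converges R-linearly, and so does the Dai–Liao method whenever it satisfies (1.6). The slowdown therefore comes from the way in which the two formulas are merged.

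Earlier examples of nonconvergence are of a different kind. In those of Powell [17], Dai [4], Diao [6] and Liu et al. [14], a conjugate gradient or quasi-Newton method keeps its gradients away from zero. The spiralling gradient trajectory in [1] and the nonconvergent exact line search iterates of Bolte and Pauwels [2] need nonanalytic functions. In our example the function is a polynomial, the PL inequality holds, and the gradients tend to zero.

Section 2 recalls the methods and proves two estimates for their search directions. Section 3 contains the upper bounds, and Section 4 contains the examples.

## 2 Descent conjugate gradient methods based on secant conditions

Section 2.1 fixes the methods under study. Section 2.2 examines a single update of the search direction.

### 2.1 The methods of Narushima and Yabe

Given vectors $z_k$ and $h_k$, put $p_k=z_k-th_k$. The parameter of [15] is

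$$\beta^{DS}_{k+1}=\frac{g_{k+1}^Tp_k}{d_k^Tz_k}-\lambda\frac{\|p_k\|^2\,g_{k+1}^Td_k}{(d_k^Tz_k)^2},\qquad\lambda>\frac14, \tag{2.1}$$

with $\beta_{k+1}^{DS}=0$ if $d_k^Tz_k=0$. Table 2 lists the choices of $z_k$ and $h_k$.

Table 2: The vectors in (2.1)

| Method | $z_k$ | $h_k$ |
|---|---|---|
| DSDL, DSDL+ | $y_k$ | $s_k$ |
| DSZZ, DSZZ+ | $y_k+\zeta\Vert g_{k+1}\Vert^qs_k$ | $s_k$ |
| DSYT+ | $(1+\phi\max\{0,\theta_k\}/s_k^Ty_k)\,y_k$ | $s_k$ |
| DSF1+ | $y_k-\xi_ky_{k-1}$ | $s_k-\xi_ks_{k-1}$ |
| DSF2+ | $y_k-t\xi_ky_{k-1}$ | $s_k-\xi_ks_{k-1}$ |

Here $\zeta,q>0$ and $\phi,\eta\ge0$ are constants, $\xi_0=0$, and

$$\theta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k,\qquad 
\xi_k=\frac{\eta^2\|s_k\|^2}{\|s_{k-1}\|(\|s_{k-1}\|+2\eta\|s_k\|)}\quad(k\ge1).$$

The last three methods originate in [19] and [9]. For DSYT+ we have taken the free vector of [15] to be $y_k$, as in the experiments there. Those experiments use $\lambda=2$, $t=\phi=\eta=0.3$, $\zeta=10^{-3}$, and $q=3$ when the gradient norm is below one.

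**Algorithm 2.1** (Narushima and Yabe [15]).

**Step 0** *Choose $x_0$, and put $d_0=-g_0$ and $k=0$.*

**Step 1** *Find $\alpha_k$ satisfying (1.3) and (1.4), and put $x_{k+1}=x_k+\alpha_kd_k$.*

**Step 2** *Form $d_{k+1}$ from (1.2), using $\beta^{DS}_{k+1}$, or $\max\{0,\beta^{DS}_{k+1}\}$ for a truncated method. Increase $k$ and return to Step 1.*

By [15, Lemma 2.1], every direction satisfies (1.6) with $\bar c=1-1/(4\lambda)$. A *run* is an infinite sequence generated in this way with $g_k\ne0$ for all $k$.

### 2.2 Two estimates for the search direction

Define

$$u_k=\frac{d_k}{\|d_k\|},\qquad \ell_k=\|s_k\|,\qquad a_k=-\frac{g_k^Tu_k}{\|g_k\|},\qquad \omega_k=\frac{|g_{k+1}^Tu_k|}{\|g_{k+1}\|}.$$

Then $0<a_k\le1$, $a_0=1$, and

$$u_k^Ty_k=(1-\rho_k)a_k\|g_k\|,\qquad \omega_k=|\rho_k|\,a_k\frac{\|g_k\|}{\|g_{k+1}\|}. \tag{2.2}$$

When $u_k^Tz_k>0$, we also put

$$M_k=\frac{\|p_k\|}{u_k^Tz_k},\qquad X_k=M_k\omega_k .$$

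The untruncated direction is then

$$d_{k+1}=-g_{k+1}+b_ku_k,\qquad b_k=\frac{g_{k+1}^Tp_k}{u_k^Tz_k}-\lambda M_k^2\,g_{k+1}^Tu_k. \tag{2.3}$$

Although $b_k$ is quadratic in $M_k$, the cosine $a_{k+1}$ loses only one power of $M_k$.

**Lemma 2.1.** *There is a constant $c_\lambda>0$, depending only on $\lambda$, such that $u_k^Tz_k>0$ implies $a_{k+1}\ge c_\lambda/(1+M_k)$, with or without truncation.*

*Proof.* For the direction (2.3), the Cauchy–Schwarz inequality gives

$$-g_{k+1}^Td_{k+1}\ge(1-X_k+\lambda X_k^2)\|g_{k+1}\|^2,\qquad \|d_{k+1}\|\le(1+M_k)(1+\lambda X_k)\|g_{k+1}\|.$$

Take $c_\lambda=\min_{X\ge0}(1-X+\lambda X^2)/(1+\lambda X)$, which lies in $(0,1]$ because $\lambda>1/4$. If truncation occurs, then $a_{k+1}=1$. □

The next lemma describes the update when $p_k$ is close to a negative multiple of $s_k$. We use the elementary inequality

$$\Big\|\frac{d}{\|d\|}-\frac{d'}{\|d'\|}\Big\|\le\frac{2\|d-d'\|}{\|d\|}\qquad(d,d'\ne0). \tag{2.4}$$

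**Lemma 2.2.** *Suppose that $u_k^Tz_k>0$ and $p_k=e_k-t_ks_k$, where $t_k\ge0$ and $\|e_k\|\le\varepsilon\|p_k\|$.*

(i) *If $\varepsilon\le1/2$, then $-g_{k+1}^Td_{k+1}\ge\frac34\|g_{k+1}\|^2$, with or without truncation.*

(ii) *If $X_k>0$ and $\varepsilon\le\lambda X_k/2$, then $\beta^{DS}_{k+1}$ has the sign of $\rho_k$, and the direction (2.3) satisfies*

$$\|u_{k+1}-\operatorname{sgn}(\rho_k)u_k\|\le\frac4{\lambda M_kX_k},\qquad a_{k+1}\le\omega_k+\frac4{\lambda M_kX_k}.$$

*Proof.* The term $-t_ks_k$ contributes a nonpositive amount to $(g_{k+1}^Tp_k)(g_{k+1}^Tu_k)$. Hence

$$b_k\,g_{k+1}^Tu_k\le(\varepsilon X_k-\lambda X_k^2)\|g_{k+1}\|^2 .$$

In case (i), the factor in parentheses is at most $\varepsilon^2/(4\lambda)\le1/4$, which proves the claim.

In case (ii), it is at most $-\lambda X_k^2/2$. Thus $b_k$ has the sign of $-g_{k+1}^Tu_k$, which is the sign of $\rho_k$, and $|b_k|\ge\lambda M_kX_k\|g_{k+1}\|/2$. Applying (2.4) to $b_ku_k$ and $d_{k+1}$ gives the first inequality. The second follows by taking the inner product with $g_{k+1}/\|g_{k+1}\|$. □

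## 3 Convergence rates of the methods

This section treats DSZZ, DSZZ+ and DSDL+ under the following hypotheses.

**Assumption 3.1.**

**A1.** *The function $f$ is of class $C^\infty$ on $\mathbb R^n$, and $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded.*

**A2.** *There is $\mu>0$ such that $\|g(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x\in\mathcal L$.*

The letters $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

We shall use a standard fact about a positive decreasing sequence $\{\tau_k\}$ and an exponent $\vartheta>0$. It follows by estimating $\tau_{k+1}^{-\vartheta}-\tau_k^{-\vartheta}$ with the mean value theorem:

$$\begin{aligned}
\tau_k-\tau_{k+1}\ge c\tau_k^{1+\vartheta}\quad&\Longrightarrow\quad\tau_k=O(k^{-1/\vartheta}),\\
\tau_k-\tau_{k+1}\asymp\tau_k^{1+\vartheta}\ \text{ and }\ \tau_{k+1}\ge\tau_k/2\quad&\Longrightarrow\quad\tau_k\asymp k^{-1/\vartheta}.
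\end{aligned} \tag{3.1}$$

Put $\delta_k=\sqrt{f_k-f^*}$. The gradient is Lipschitz continuous on bounded sets, so a short steepest descent step shows that $\|g\|^2\le C(f-f^*)$ on $\mathcal L$. With A2 this gives $\|g_k\|\asymp\delta_k$. By (1.3) we have $\sigma_1a_k\ell_k\|g_k\|\le2\delta_k(\delta_k-\delta_{k+1})$. Using also (1.4) and (2.2), we obtain

$$a_k\ell_k\le C(\delta_k-\delta_{k+1}),\qquad u_k^Ty_k\ge c\,a_k\delta_k. \tag{3.2}$$

For the three methods considered here, $\|z_k\|+\|p_k\|\le C\ell_k$ and $u_k^Tz_k\ge u_k^Ty_k>0$. Lemma 2.1 therefore yields

$$a_{k+1}\ge c\,\frac{u_k^Tz_k}{\ell_k}\ge c\,\frac{u_k^Ty_k}{\ell_k}\ge c\,\frac{a_k\delta_k}{\ell_k}. \tag{3.3}$$

For DSZZ and DSZZ+, the first inequality in (3.3) also gives

$$a_k\ge c\,\delta_k^q. \tag{3.4}$$

**Lemma 3.1.** *Under Assumption 3.1, every run of DSZZ, DSZZ+ or DSDL+ satisfies $\sum_{k=0}^{N-1}\ell_k/\delta_k\ge cN$ for all $N\ge1$.*

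*Proof.* By (3.3), $\prod_{k<N}(\ell_k/\delta_k)\ge c^Na_0/a_N\ge c^N$. Apply the inequality between the arithmetic and geometric means. □

This lemma leads to our first rates. Part (ii) below also uses the observation of Gilbert and Nocedal [10] that nonnegative parameters make the directions turn slowly, and a discrete form of Fáry's bound [7] for the length of a curve in terms of its total turning.

**Theorem 3.1.** *Let Assumption 3.1 hold.*

(i) *Every run of DSZZ or DSZZ+ satisfies $f_k-f^*=O(k^{-2/q})$. If $q<1$, then $\sum\|s_k\|<\infty$ and $x_k$ converges to a minimizer.*

(ii) *Every run of DSZZ+ or DSDL+ satisfies $f_k-f^*=O(k^{-2})$.*

*Proof.* **(i)** From (3.2) and (3.4),

$$\ell_k\le C\delta_k^{-q}(\delta_k-\delta_{k+1}). \tag{3.5}$$

Lemma 3.1 now gives $cN\le\int_{\delta_N}^{\delta_0}\tau^{-1-q}d\tau\le\delta_N^{-q}/q$, which is the stated rate. If $q<1$, then (3.5) gives $\sum\ell_k\le C\int_0^{\delta_0}\tau^{-q}d\tau<\infty$.

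**(ii)** By (3.3) and (3.2), $a_k^2\le Ca_{k+1}(\delta_k-\delta_{k+1})/\delta_k$. Hence

$$a_k\le\frac12a_{k+1}+C\,\frac{\delta_k-\delta_{k+1}}{\delta_k}. \tag{3.6}$$

Fix $N$ and $\Delta>0$. Let $I=\{i,\dots,j\}$ be the set of $k<N$ with $\Delta/2<\delta_k\le\Delta$, and suppose that it is nonempty. The fractions in (3.6) have sum at most $2$ over $I$. Since $a_{j+1}\le1$, summing (3.6) gives $\sum_{k\in I}a_k\le C$, with $C$ independent of $N$ and $\Delta$.

Because $\beta_k\ge0$, relations (2.4) and (1.6) give

$$\|u_k-u_{k-1}\|\le2\|g_k\|/\|d_k\|\le2a_k/\bar c .$$

If $\beta_k=0$, the first inequality is trivial. As $\mathcal L$ is bounded, summation by parts yields

$$\sum_{k\in I}\ell_k=u_j^Tx_{j+1}-u_i^Tx_i-\sum_{k=i+1}^j(u_k-u_{k-1})^Tx_k\le C .$$

Thus $\sum_{k\in I}\ell_k/\delta_k\le C/\Delta$. Add these bounds over those $\Delta\in\{\delta_0,\delta_0/2,\delta_0/4,\dots\}$ for which $\Delta\ge\delta_N$. Lemma 3.1 then gives $cN\le C/\delta_N$. □

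For $q<1$, the rate in Theorem 3.1(i) can be improved by using the geometry of the set $S$ of minimizers. We need the following result of Rebjock and Boumal [18, Theorem 2.16 and Corollary 2.17].

**Lemma 3.2.** *Let $f$ be of class $C^m$ with $m\ge2$, and let the PL inequality hold with constant $\mu$ near $x^*\in S$. Then $S$ is a $C^{m-1}$ submanifold near $x^*$. The kernel of $\nabla^2f(x^*)$ is the tangent space of $S$ at $x^*$, and the nonzero eigenvalues of $\nabla^2f(x^*)$ are at least $\mu$.*

The next proof rests on a dichotomy. Either the directions stay away from the tangent space of $S$, in which case convergence is linear. Or they become so nearly tangent that the curvature of $f$ along them is $O(\delta_k)$, in which case (1.4) forces long steps.

**Theorem 3.2.** *Let Assumption 3.1 hold, and consider a run of DSZZ or DSZZ+ with $t>0$.*

(i) *If $q\le1/2$, then $f_{k+1}-f^*\le(1-c)(f_k-f^*)$ for all $k$, where $c>0$ may depend on the run.*

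(ii) *If $1/2<q<1$ and the steps satisfy (1.7), then $f_k-f^*=O(k^{-2/(2q-1)})$.*

*Proof.* By Theorem 3.1, $\sum\ell_k<\infty$ and $x_k\to x^*\in S$. The point $x^*$ is interior to $\mathcal L$, so Lemma 3.2 applies at all nearby points of $S$. On a small ball about $x^*$, the nearest point projection $\pi$ onto $S$ is therefore $C^3$ with bounded derivatives.

Let $r(x)=x-\pi(x)$ and $H(x)=\nabla^2f(\pi(x))$. Let $P(x)$ be the orthogonal projector onto the normal space of $S$ at $\pi(x)$. Lemma 3.2 and Taylor expansion about $\pi(x)$ give, on a smaller ball,

$$\begin{gathered}
cP\preceq H\preceq CP,\qquad \nabla^2f=H+O(\|r\|),\qquad r'=P+O(\|r\|),\\
g=Hr+O(\|r\|^2),\qquad f-f^*\asymp\|r\|^2 .
\end{gathered} \tag{3.7}$$

Define a symmetric matrix $Q(x)$ by

$$u^TQ(x)u=\|r'(x)u\|^2-2r(x)^Tr''(x)[u,u].$$

By (3.7),

$$Q=P+O(\|r\|),\qquad (I-P)g=O(\|r\|^2),\qquad (I-Q)g=O(\|r\|^2). \tag{3.8}$$

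The second term in the definition of $Q$ produces a cancellation along straight lines:

$$\frac d{d\tau}\,u^TQ(x+\tau u)u=-2r(x+\tau u)^Tr'''(x+\tau u)[u,u,u]. \tag{3.9}$$

In the rest of the proof $k$ is sufficiently large, and $E_k=u_k^TQ(x_k)u_k$.

*Estimates along a step.* We have $\|r(x)\|\le C\delta_k$ on the segment $[x_k,x_{k+1}]$. In case (ii), this follows from (1.7) and (3.7). In case (i), it holds at the endpoints, and linear interpolation of $r$ has error $O(\ell_k^2)$. This error is $O(\delta_k)$ by (3.5), since $q\le1/2$.

By (3.8) and (3.9), every $x$ on the segment satisfies

$$u_k^TQ(x)u_k=E_k+O(\delta_k\ell_k),\qquad \|P(x)u_k\|^2=E_k+O(\delta_k). \tag{3.10}$$

In particular $E_k\ge-C\delta_k$. Integrating the Hessian along the segment, we obtain

$$cE_k-C\delta_k\le\frac{u_k^Ty_k}{\ell_k}\le C(|E_k|+\delta_k),\qquad \frac{\|y_k\|^2}{\ell_k^2}\le C(|E_k|+\delta_k). \tag{3.11}$$

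*Effect of the update.* By (3.11) and $g_k\to0$, we can fix $\varepsilon_1\in(0,1/4)$ such that $E_k\le\varepsilon_1$ implies $\|z_k\|\le t\ell_k/3$.

Suppose first that $E_k>\varepsilon_1$. Then (3.3) and (3.11) give $a_{k+1}\ge c$. By (3.8), $a_{k+1}\le\|P(x_{k+1})u_{k+1}\|+C\delta_{k+1}$. Hence $E_{k+1}\ge\varepsilon_2$ for a constant $\varepsilon_2>0$.

Suppose next that $E_k\le\varepsilon_1$. Then $\|z_k\|\le\|p_k\|/2$, so Lemma 2.2(i) applies with $e_k=z_k$. Write $g=g_{k+1}$, $d=d_{k+1}$ and $d+g=bu_k$. The lemma gives $\|g\|^2\le-\frac43g^Td$. Consequently $\|g\|\le\frac43\|d\|$ and

$$b^2=\|d\|^2+2g^Td+\|g\|^2\le\|d\|^2-\tfrac23a_{k+1}\|g\|\|d\|.$$

Let $E'=u_k^TQ(x_{k+1})u_k$, which is at most $1/2$ by (3.10). Evaluate the quadratic form of $I-Q(x_{k+1})$ at $d+g$ and use (3.8). This gives

$$\begin{aligned}
(1-E_{k+1})\|d\|^2&\le(1-E')b^2+C\delta_{k+1}\|g\|\|d\|\\
&\le(1-E')\|d\|^2-\big(\tfrac13a_{k+1}-C\delta_{k+1}\big)\|g\|\|d\| .
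\end{aligned}$$

The last factor in parentheses is positive by (3.4), because $q<1$. Hence $E_{k+1}\ge E'\ge E_k-C\delta_k\ell_k$.

In both cases we have shown that

$$\min\{E_{k+1},\varepsilon_2\}\ge\min\{E_k,\varepsilon_2\}-C\delta_k\ell_k. \tag{3.12}$$

*The dichotomy.* If $\liminf E_k>0$, then (3.3) and (3.11) give $a_k\ge c$, and (3.3) then gives $\ell_k\ge c\delta_k$. By (3.2), $\delta_k-\delta_{k+1}\ge c\delta_k$.

Otherwise, summing (3.12) from $k$ onward gives

$$\min\{E_k,\varepsilon_2\}\le C\sum_{j\ge k}\delta_j\ell_j\le C\delta_k,$$

so $|E_k|\le C\delta_k$. Now (3.2) and (3.11) give $ca_k\delta_k\le u_k^Ty_k\le C\delta_k\ell_k$, that is, $\ell_k\ge ca_k$. By (3.2) and (3.4), $\delta_k-\delta_{k+1}\ge ca_k^2\ge c\delta_k^{2q}$.

In either case $\delta_k-\delta_{k+1}\ge c\delta_k^{\max\{1,2q\}}$ for large $k$. After decreasing $c$, this holds for all $k$. Assertion (i) follows at once, and (ii) follows from (3.1). □

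## 4 Examples and lower bounds

Both examples have the form

$$f(x)=\frac\gamma2F(x)^2,\qquad x=(v,w)\in\mathbb R^2, \tag{4.1}$$

where $\gamma>0$ and $F$ is a convex coercive polynomial whose only stationary point is the origin. We always start with $0<F(x_0)<-F(0)$. Then $\mathcal L=\{|F|\le F(x_0)\}$ is compact and excludes the origin. Since $f^*=0$ and $\|g\|^2=2\gamma\|\nabla F\|^2f$, Assumption 3.1 holds.

We write $F_k=F(x_k)$. When discussing step $k$, we write $\psi(\tau)=F(x_k+\tau u_k)$.

### 4.1 A quartic polynomial on which the iterates spiral

Let

$$F(v,w)=v^2+49w^2-1600. \tag{4.2}$$

For a unit vector $u$ and a point $x$ with $F(x)>0$, put

$$\kappa(u)=u^T\nabla^2F\,u\in[2,98],\qquad \nu(x,u)=\frac{|\nabla F(x)^Tu|}{\sqrt{2\kappa(u)F(x)}} .$$

The minimum of $F$ on the line $x+\mathbb Ru$ equals $(1-\nu(x,u)^2)F(x)$. Our initial points form the open set

$$\Omega=\Big\{x\ \Big|\ 0<F(x)<1600,\ \ \nu\Big(x,\frac{\nabla F(x)}{\|\nabla F(x)\|}\Big)<\frac12\Big\}.$$

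This set contains $(49,1)$, where $F=850$ and $\nu^2=19208/85000<1/4$.

**Theorem 4.1.** *Consider any method in Table 2 with $t>0$. Assume $q>1/2$ for DSZZ and DSZZ+, and $\eta\max\{1,t\}\le1/2$ for DSF1+ and DSF2+. Put $\hat q=\min\{q,1\}$ for DSZZ and DSZZ+, and $\hat q=1$ for the other methods. Fix $\underline\rho\in(0,\sigma_1]$. There is $\gamma_0>0$ such that the following statements hold for (4.1)–(4.2), for all $\gamma\in(0,\gamma_0]$ and all $x_0\in\Omega$.*

(i) *Every sequence in $[\sigma_1,\sigma_2]$ is the sequence $\{\rho_k\}$ of some run.*

(ii) *Suppose that a run satisfies $\underline\rho\le\rho_k\le\sigma_2$ for all $k$. For DSDL and DSZZ, it suffices that $\underline\rho\le|\rho_k|\le\sigma_2$. Then (1.7) holds and*

$$f_k-f^*\asymp k^{-2/(2\hat q-1)} .$$

(iii) *If, in addition, $\hat q=1$ and all $\rho_k$ are positive, then every point of the ellipse $F=0$ is an accumulation point of $\{x_k\}$.*

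*Proof.* In Steps 1–3, the constants are also independent of $\gamma$, $x_0$ and the run, and $\gamma$ is sufficiently small. Put $\kappa_k=\kappa(u_k)$, $\nu_k=\nu(x_k,u_k)$ and

$$\chi_k=\gamma F_k+\zeta(\gamma F_k)^q ,$$

where the second term is present only for DSZZ and DSZZ+. We prove by induction that

$$0<F_k<1600,\qquad \nu_k\le\tfrac12,\qquad a_k\ge c_1\chi_k, \tag{4.3}$$

with a constant $c_1$ determined in Step 2. For DSF1+ and DSF2+, we include the assertion

$$\|u_k-u_{k-1}\|\le\sqrt\gamma\,F_k\qquad(k\ge1). \tag{4.4}$$

On $\{0\le F\le1600\}$ we have $\|\nabla F\|\asymp1$. Thus (4.3) implies

$$\|g_k\|\asymp\gamma F_k,\qquad a_k\asymp\nu_k\sqrt{F_k},\qquad \chi_k\le C\sqrt{\gamma F_k}.$$

Since $a_0=1$, (4.3) holds for $k=0$. Assume that the assertions hold up to index $k$.

*Step 1: the line search.* Let $G=\min\psi=(1-\nu_k^2)F_k\ge\frac34F_k$. Since $\psi'^2=2\kappa_k(\psi-G)$, the second derivative of $f$ along the line is

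$$\gamma(\psi\psi''+\psi'^2)=\gamma\kappa_k(3\psi-2G)>0.$$

Hence each prescribed $\rho_k\in[\sigma_1,\sigma_2]$ is attained by a unique step. The slope of $f$ along that step is at most $\rho_kg_k^Tu_k\le\sigma_1g_k^Tu_k$, so (1.3) holds. The induction will therefore prove (i) as well.

Now take any step allowed in (ii). Convexity and (1.3) give (1.7), so $\frac34F_k\le G\le\psi\le F_k$ on the step. It follows that

$$\tfrac34\gamma\kappa_kF_k\le\frac{u_k^Ty_k}{\ell_k}\le\tfrac32\gamma\kappa_kF_k,\qquad\|y_k\|\le C\gamma\ell_k. \tag{4.5}$$

At a point $x$ of the line, the absolute slope of $f$ is $\gamma\sqrt{2\kappa_k}\,G^{3/2}\Phi(\nu(x,u_k))$, where $\Phi(\nu)=\nu(1-\nu^2)^{-3/2}$. Thus $\nu'=\nu(x_{k+1},u_k)$ satisfies $0<\nu'\le\nu_k$ and $\Phi(\nu')=|\rho_k|\Phi(\nu_k)$. On $(0,1/2]$ we have

$$\frac{\nu\Phi'(\nu)}{\Phi(\nu)}=1+\frac{3\nu^2}{1-\nu^2}\le2,$$

so $\Phi(\nu)/\nu^2$ is nonincreasing there. Consequently

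$$\nu'\le\sqrt{\sigma_2}\,\nu_k. \tag{4.6}$$

From $G=(1-\nu'^2)F_{k+1}$, and from (2.2) and (4.5), we obtain

$$F_k-F_{k+1}=F_k\frac{\nu_k^2-\nu'^2}{1-\nu'^2}\asymp a_k^2,\qquad \ell_k\asymp a_k. \tag{4.7}$$

*Step 2: the secant vectors.* We claim that

$$u_k^Tz_k\asymp\chi_k\ell_k,\qquad p_k=e_k-t_ks_k,\quad \tfrac34t\le t_k\le t,\quad\|e_k\|\le C\sqrt\gamma\,\ell_k. \tag{4.8}$$

For DSDL, DSZZ and their truncations, take $e_k=z_k$ and $t_k=t$, and use (4.5) and $\|g_{k+1}\|\asymp\gamma F_k$.

The same choice works for DSYT+. Convexity along the step gives $f_k-f_{k+1}\le-g_k^Ts_k$, and hence $\theta_k\le3s_k^Ty_k$. So $z_k$ is $y_k$ times a number in $[1,1+3\phi]$.

For DSF1+ and DSF2+, the case $k=0$ is that of DSDL+. Let $k\ge1$. Since $\xi_k\ell_{k-1}\le\eta\ell_k/2$, both $\xi_k\ell_{k-1}$ and $t\xi_k\ell_{k-1}$ are at most $\ell_k/4$. Using (4.4), (4.5) at index $k-1$, and $F_{k-1}\le\frac43F_k$, we find

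$$\frac{|u_k^Ty_{k-1}|}{\ell_{k-1}}\le\tfrac32\gamma\kappa_{k-1}F_{k-1}+C\gamma^{3/2}F_k\le(2+C\sqrt\gamma)\gamma\kappa_kF_k .$$

Therefore $|u_k^T(z_k-y_k)|\le(\frac12+C\sqrt\gamma)\gamma\kappa_kF_k\ell_k$, and (4.5) gives the first part of (4.8). The second part follows from (4.4), the bound $\|z_k\|\le C\gamma\ell_k$, and the identity

$$h_k=(1-\xi_k\ell_{k-1}/\ell_k)s_k+\xi_k\ell_{k-1}(u_k-u_{k-1}).$$

By (4.8), $M_k\asymp1/\chi_k$. Lemma 2.1 gives $a_{k+1}\ge c_1\chi_k\ge c_1\chi_{k+1}$ for a suitable constant $c_1$. No constant used so far depends on $c_1$, so this choice is not circular.

*Step 3: the new direction.* By (2.2), (4.3) and $|\rho_k|\ge\underline\rho$, we have $\omega_k\ge c\chi_k$, and hence $X_k\ge c$. In view of (4.8), Lemma 2.2(ii) applies when $\gamma$ is small. Since $\rho_k>0$ for the truncated methods, no truncation occurs, and

$$\|u_{k+1}-\operatorname{sgn}(\rho_k)u_k\|\le C\chi_k. \tag{4.9}$$

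For DSF1+ and DSF2+, this gives (4.4) at index $k+1$.

The function $\nu(x_{k+1},\cdot)$ is even, and it is Lipschitz on the unit circle with constant $C/\sqrt{F_k}$. Thus (4.6) and (4.9) give

$$\nu_{k+1}\le\sqrt{\sigma_2}\,\nu_k+C\chi_k/\sqrt{F_k}. \tag{4.10}$$

The last term is at most $C\sqrt\gamma$. Hence $\nu_{k+1}\le1/2$, and the induction is complete.

*Step 4: the rate.* Now fix $\gamma$ and the run, and let the constants depend on them. Then $\chi_k\asymp F_k^{\hat q}$. By (4.3) and (4.7), $F_k-F_{k+1}\ge cF_k^{2\hat q}$, so $F_k\to0$.

Put $\varepsilon_k=F_k^{\hat q-1/2}$, which tends to zero. By (4.10), $\nu_k\to0$. It follows that $F_{k+1}/F_k\to1$ and $\varepsilon_{k+1}/\varepsilon_k\to1$. Dividing (4.10) by $\varepsilon_{k+1}$ now shows that $\nu_k/\varepsilon_k$ is bounded. Together with (4.3) and (4.7), this yields

$$\ell_k\asymp a_k\asymp F_k^{\hat q},\qquad F_k-F_{k+1}\asymp F_k^{2\hat q}.$$

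By (3.1), $F_k\asymp k^{-1/(2\hat q-1)}$. This proves (ii).

*Step 5: the spiral.* Under the hypotheses of (iii), $\ell_k\asymp1/k$, and $u_{k+1}-u_k\to0$ by (4.9). Each search line misses the ellipse, so its distance $|\det(x_k,u_k)|$ from the origin is at least $40/7$. Moreover,

$$\det(x_{k+1},u_{k+1})-\det(x_k,u_k)=\det(x_{k+1},u_{k+1}-u_k)\to0 .$$

Thus $\det(x_k,u_k)$ eventually has a constant sign. Since $\det(x_k,x_{k+1})=\ell_k\det(x_k,u_k)$, the polar angle of $x_k$ is eventually monotone, with increments of order $1/k$. These increments tend to zero and have infinite sum. As $F_k\to0$, assertion (iii) follows. □

These runs never leave $\{F>0\}$. They are therefore also runs for the convex penalty function $\frac\gamma2\max\{0,F\}^2$.

### 4.2 Comparison with the Dai–Liao and Hager–Zhang methods

The spiral is produced by the term $-th_k$ inside the squared norm in (2.1). To see this, remove that term from the norm in DSDL:

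$$\hat\beta_{k+1}=\frac{g_{k+1}^T(y_k-ts_k)}{d_k^Ty_k}-\lambda\frac{\|y_k\|^2g_{k+1}^Td_k}{(d_k^Ty_k)^2}. \tag{4.11}$$

This equals $\beta^{HZ}_{k+1}$ for $t=0$ and $\beta^{DL}_{k+1}$ for $\lambda=0$.

**Proposition 4.1.** *Apply (1.2) with $\hat\beta_{k+1}$, or with its positive part, to (4.1)–(4.2), where $\gamma>0$, $t\ge0$ and $x_0\in\Omega$. Use any strong Wolfe steps. Assume either that $\lambda>1/4$, or that $\lambda=0$ and (1.6) holds for some $\bar c>0$. Unless a minimizer is reached in finitely many steps, $f_k\to0$ R-linearly and $x_k$ converges R-linearly.*

*Proof.* The term containing $t$ adds the vector $-t\ell_k(g_{k+1}^Tu_k/u_k^Ty_k)u_k$ to the direction. This vector has norm at most $C\ell_k$, and its inner product with $g_{k+1}$ is nonpositive. Hence (1.6) holds in both cases. We also have

$$\frac1{a_{k+1}}\le C\Big(\frac{\|y_k\|}{u_k^Ty_k}+\frac{\ell_k}{\|g_{k+1}\|}\Big). \tag{4.12}$$

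For $\lambda>1/4$, this follows by applying Lemma 2.1 to the Hager–Zhang direction and noting that $\|y_k\|\ge u_k^Ty_k$. For $\lambda=0$, it follows from $1/a_{k+1}\le\|d_{k+1}\|/(\bar c\|g_{k+1}\|)$. If truncation occurs, it is trivial.

Put $r_k=1-f_{k+1}/f_k$. On $\mathcal L$ we have $\|\nabla F\|\asymp1$, so $|\psi'(0)|\asymp a_k$ and $\|g_k\|\asymp|F_k|$. Condition (1.3) gives $a_k\ell_k\le Cr_k|F_k|$.

We claim that also $\ell_k^2\le Cr_k|F_k|$. If $|F_{k+1}|\ge|F_k|/2$, the strong Wolfe conditions give $|\psi'(\ell_k)|\le2|\psi'(0)|$. Since $\psi''\ge2$, this implies $\ell_k\le Ca_k$, and the claim follows. Otherwise $r_k\ge3/4$, and $\ell_k^2\le|F_{k+1}-F_k|+|\psi'(0)|\ell_k\le C|F_k|$.

Consequently $|F_{k+1}-F_k|\le C(a_k\ell_k+\ell_k^2)\le Cr_k|F_k|$, and

$$\|y_k\|\le C\big(|F_{k+1}-F_k|+|F_k|\ell_k\big)\le C\sqrt{r_k}\,|F_k| .$$

Multiplying (4.12) by $a_k$, using (2.2) and squaring, we obtain

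$$\frac{a_k^2}{a_{k+1}^2}\le Cr_k\frac{f_k}{f_{k+1}}=C\Big(\frac{f_k}{f_{k+1}}-1\Big).$$

The numbers $f_k/f_{k+1}-1$ with $k<N$ therefore have geometric mean at least $1/C$. Convexity of $\tau\mapsto\log(1+e^\tau)$ gives $f_0/f_N\ge(1+1/C)^N$. Since $\ell_k^2\le C|F_k|$, the iterates also converge R-linearly. □

### 4.3 A slower example for the untruncated methods

Without truncation, a step with $\rho_k<0$ can reverse the search direction. We use such reversals to keep the iterates near a point where the curve of minimizers is very flat.

**Theorem 4.2.** *Let $t>0$, $\sigma_1<1/2$ and $q>1$. Consider DSZZ with exponent $q$, or DSDL. There exist a polynomial $f$ in two variables and a point $x_0$ satisfying Assumption 3.1, and a run satisfying the strong Wolfe conditions and (1.7), such that*

$$f_k-f^*\asymp k^{-2/q}.$$

*Proof.* Choose an integer $j\ge2$ such that $\vartheta=(q-1)/(2j-2)\le1$. For $R>0$, put $w_0=jR^{2j-1}$ and $K=\frac23w_0^2$, and use (4.1) with

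$$F(v,w)=v^{2j}+w^2-K,\qquad x_0=(-R,w_0).$$

The first search direction is a positive multiple of $(1,-1)$, and

$$F\big(x_0+R\tau(1,-1)\big)=\tfrac13w_0^2+R^{2j}\big\{(\tau-1)^{2j}-2j\tau+R^{2-2j}\tau^2\big\}.$$

As $R\to\infty$, we have $R^{2j}=o(w_0^2)$, and the expression in braces tends to $(\tau-1)^{2j}-2j\tau$. This strictly convex function has slope $-4j$ at zero, has its minimum at $\tau=2$, and decreases by $4j$ on $[0,2]$. Hence, for the exact first step, the ratio $(f_0-f_1)/(-g_0^Ts_0)$ tends to $1/2$.

Let $\bar x=(\bar v,\bar w)$ minimize $F$ on this line, and put $\bar F=F(\bar x)$. Fix $R$ so large that the step to $\bar x$ satisfies (1.3) strictly and

$$0<\bar F<F(x_0)<K,\qquad \bar v>0,\qquad(3\bar v)^{2j}\le K/2 .$$

Fix also $\rho>0$ with $\rho<\min\{\sigma_2,\frac12,1-2\sigma_1\}$. Define

$$W(x)=\frac v{\bar v}\Big(\frac{\bar F}{F(x)}\Big)^{\vartheta},\qquad W_k=W(x_k).$$

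In Steps 1–4, the constants are independent of $\gamma$, and $o(1)$ denotes a quantity that tends to zero with $\gamma$, uniformly in $k$. We take $\rho_0=\gamma$ and $\rho_k=\pm\rho$ for $k\ge1$, with signs chosen in Step 4. For small $\gamma$, we prove by induction that

$$0<F_k\le2\bar F,\qquad|W_k-1|\le\tfrac12,\qquad c_1\gamma F_k^q\le a_k\le\sqrt\gamma\,F_k^q\qquad(k\ge1). \tag{4.13}$$

*Step 1: the first iteration.* The function $f$ is strictly convex on the first line. As $\gamma\to0$, the point $x_1$ with $\rho_0=\gamma$ tends to $\bar x$. Hence the first step is admissible, $F_1\le2\bar F$, and $|W_1-1|\le1/4$.

We have $\ell_0\asymp1$, $u_0^Tz_0\asymp\gamma$, $\|z_0\|\le C\gamma$ and $\omega_0\asymp\gamma$. Thus $M_0\asymp1/\gamma$ and $X_0\asymp1$. Lemmas 2.1 and 2.2(ii) give $a_1\asymp\gamma$. This proves (4.13) for $k=1$, provided that $c_1$ is small enough.

*Step 2: the line search.* Assume (4.13), and write $x_k=(v_k,w_k)$ and $u_k=(u_k^v,u_k^w)$. Then $v_k\asymp F_k^\vartheta$ and $v_k\le3\bar v$. Hence $w_k^2\ge K/2$ and $\|\nabla F(x_k)\|\asymp1$. From $|\nabla F(x_k)^Tu_k|\le Ca_k$ we obtain

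$$|u_k^w|\le C\big(a_k+v_k^{2j-1}|u_k^v|\big).$$

It follows that $|u_k^v|\ge c$ and $(u_k^w)^2\le CF_k^{q-1}$.

Consider the points $x_k+\tau u_k$ with $\tau\in J=[0,\gamma^{1/4}F_k]$. Since $\vartheta\le1$, each of $F$, $v$, $W$ and $\|\nabla F\|$ varies over these points by a factor $1+o(1)$. Therefore, on $J$,

$$\psi''=2j(2j-1)v^{2j-2}(u_k^v)^2+2(u_k^w)^2=(1+o(1))\psi''(0)\asymp F_k^{q-1},$$

and by integration

$$|\psi'|\le C\gamma^{1/4}F_k^q. \tag{4.14}$$

The second derivative of $f$ on $J$ is thus

$$\gamma(\psi\psi''+\psi'^2)=(1+o(1))\Lambda_k,\qquad\text{where}\quad\Lambda_k=\gamma F_k\psi''(0)\asymp\gamma F_k^q .$$

Since $a_k\|g_k\|/\Lambda_k\asymp a_kF_k^{1-q}\le\sqrt\gamma F_k$, both values $\rho_k=\pm\rho$ are attained within $J$. For either value,

$$\ell_k=(1+o(1))(1-\rho_k)\frac{a_k\|g_k\|}{\Lambda_k},\qquad 
f_k-f_{k+1}=\Big(\frac{1+\rho_k}2+o(1)\Big)a_k\|g_k\|\ell_k. \tag{4.15}$$

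By the choice of $\rho$, both steps satisfy the strong Wolfe conditions. They satisfy (1.7) by convexity, and $F_k>F_{k+1}=(1+o(1))F_k$.

*Step 3: the new direction.* The shift in DSZZ is $O(\gamma^qF_k^q)=o(\Lambda_k)$. For both methods, therefore, $u_k^Tz_k\asymp\gamma F_k^q\ell_k$ and $\|z_k\|\le C\gamma\ell_k$. Hence $M_k\asymp1/(\gamma F_k^q)$, with constants independent of $c_1$. Lemma 2.1 gives $a_{k+1}\ge c_1\gamma F_{k+1}^q$ for a sufficiently small fixed $c_1$.

By (2.2), $\omega_k=(1+o(1))\rho a_k$, so $X_k\ge c$. Lemma 2.2(ii) now gives

$$u_{k+1}=\operatorname{sgn}(\rho_k)u_k+o(1),\qquad a_{k+1}\le(1+o(1))\rho a_k+C\gamma F_k^q\le\sqrt\gamma\,F_{k+1}^q. \tag{4.16}$$

*Step 4: the choice of signs.* Along step $k$,

$$\frac d{d\tau}\log W=\frac{u_k^v}{v}-\vartheta\frac{\psi'}{\psi}.$$

The first term has absolute value at least $c$, and the second is $o(1)$ by (4.14). Thus $W_{k+1}-W_k$ has the sign of $u_k^v$. By Step 2, its absolute value is at most $1/4$.

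By (4.16), the sign of $\rho_k$ controls the sign of $u_{k+1}^v$. Choose it so that $u_{k+1}^v<0$ if $W_k\ge1$, and $u_{k+1}^v>0$ otherwise.

For $k=1$ we have $|W_2-1|\le1/2$. Let $k\ge2$. If $W_{k-1}\ge1$, then $u_k^v<0$, and

$$\tfrac12\le W_{k-1}-\tfrac12\le W_{k+1}\le W_k\le\tfrac32 .$$

If $W_{k-1}<1$, then $u_k^v>0$, and $\frac12\le W_k\le W_{k+1}\le W_{k-1}+\frac12\le\frac32$. This completes the induction.

Finally, fix $\gamma$ and let the constants depend on it. By (4.13) and (4.15), we have $a_k\asymp F_k^q$, $\ell_k\asymp F_k$ and $F_k-F_{k+1}\asymp F_k^{1+q}$. Hence $F_k\asymp k^{-1/q}$ by (3.1), and the theorem follows. □

All entries of Table 1 are now established. Theorems 3.1 and 3.2 give the upper bounds and the convergence of the iterates for $q<1$. Theorem 4.1 gives the lower bounds in the second and third rows, the case $q=1$ of the fourth row, and every "no" in the last column. Theorem 4.2 gives the rest of the fourth row. It also gives the fifth row, because $q$ is arbitrary for DSDL.

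## 5 Conclusion

We have determined how far the convergence theorems of [15] for DSZZ, DSZZ+ and DSDL+ can be strengthened under Assumption 3.1 when $t>0$. For DSZZ and DSZZ+, linear convergence is guaranteed exactly when $q\le1/2$, and convergence of the iterates exactly when $q<1$. This favors $q\le1/2$ over the value $q=3$ used in [15] when the minimizers may be nonisolated. For each of the five methods tested there, both guarantees fail on a quartic polynomial.

Some questions remain. We do not know whether (1.7) can be removed from Theorem 3.2(ii), and we have not proved matching upper bounds for DSYT+, DSF1+ or DSF2+. Our lower bounds use inexact steps, so they make no claim about exact line searches or about the particular line search code used in [15].
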